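# Short Convergence Proof for an Active-Set Projected Trust-Region Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi, Tong, and Li introduced a trust-region algorithm for box-constrained equations $H(x)=0$, where $H$ is locally Lipschitzian and $\|H\|^2$ is continuously differentiable. We give a short, self-contained proof of their convergence theorems, with one sign in the definition of the step corrected. Every accumulation point of the iterates is stationary. If one of them is a solution at which $H$ is semismooth and all generalized Jacobians are nonsingular, then the whole sequence converges to it superlinearly, and quadratically under strong semismoothness. The proof consists of two elementary lemmas. It does not identify the active set, solve the subproblem, or estimate the weight with which the two search directions are combined.

**Key Words.** Semismooth equations, box constraints, projected trust-region methods, global convergence, superlinear/quadratic convergence.

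## 1. Introduction

Complementarity problems and variational inequalities often lead to systems of the form

$$H(x)=0,\qquad x\in X=\{x\in\mathbb R^n \mid l\le x\le u\}, \tag{1}$$

where $-\infty\le l_i<u_i\le\infty$. Throughout, $H:U\to\mathbb R^n$ is locally Lipschitzian on an open set $U\supseteq X$, and the merit function

$$\theta(x)=(1/2)\|H(x)\|^2$$

is continuously differentiable on $U$.

Qi, Tong, and Li (Ref. 1) proposed a feasible trust-region algorithm for (1). Its active-set estimate follows Kanzow (Ref. 2). Its trial step minimizes a quadratic model on the segment between a projected gradient step and a projected trust-region step, a device used earlier with Newton steps by Sun, Womersley, and Qi (Ref. 3). Related methods were studied by Tong and Qi (Ref. 4) and by Qi, Wei, and Yuan (Ref. 5).

The main results of Ref. 1 are global convergence (Theorem 4.1) and superlinear/quadratic convergence (Theorem 5.1). They rest on fifteen lemmas and propositions. The local analysis first identifies the active set exactly. It then solves the reduced subproblem through its normal equations. Finally, it expands the numerator and the denominator of the optimal weight on the segment to show that this weight tends to zero.

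In this paper, we prove both theorems without any of these three steps. Near a regular solution $x^*$, a step has a small linearized residual if and only if it is close to the exact step $x^*-x$. The exact step is feasible for the subproblem. The two minimizations in the algorithm cannot increase the residual, and the projection cannot increase the distance to the exact step. This gives the rate. For global convergence, it suffices to look at one coordinate in which stationarity fails; this replaces the projection lemmas (see Ref. 6) used in Ref. 1.

The ingredients have precedents. Testing a least-squares subproblem with the step to a solution comes from the Levenberg–Marquardt analyses of Yamashita and Fukushima (Ref. 7) and of Kanzow, Yamashita, and Fukushima (Ref. 8). Nonexpansiveness is the usual way to carry a Newton estimate through a projection; see Refs. 8 and 9. The uniform bound on inverse Jacobians is due to Qi and Sun (Ref. 10), and the global argument is of the classical Cauchy-decrease type (Ref. 11). Our contribution is to show that comparisons of this kind suffice for the whole algorithm of Ref. 1. We know of no earlier proof of its convergence along these lines.

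Two points in Ref. 1 need attention. First, the step toward a nearby lower bound is displayed there as $x_i-l_i$, whereas Lemma 5.3 there requires $l_i-x_i$; we use the latter. Second, semismoothness at the solution is invoked in the proof of Lemma 5.5 there but is not listed in Theorem 5.1; we list it. Without either amendment, the superlinear convergence theorem is false.

Sections 2 and 3 recall the trial step and the algorithm. Sections 4 and 5 contain the proofs. Section 6 gives examples that justify the amendments and the regularity hypothesis.

We close this section with notation. The norm is Euclidean and $g=g(x)=\nabla\theta(x)$. The projection $P_X$ onto $X$ acts coordinatewise and is nonexpansive. A point $x\in X$ is *stationary* for $\theta$ on $X$ if, for every $i$,

$$g_i(x)>0\ \Rightarrow\ x_i=l_i,\qquad g_i(x)<0\ \Rightarrow\ x_i=u_i .$$

The set $\partial_BH(x)$ consists of the limits of Jacobians $H'(y)$ as $y\to x$ through points of differentiability. Its convex hull is the generalized Jacobian $\partial H(x)$. The map $\partial H$ has nonempty values, is locally bounded, and has a closed graph (Ref. 12, Proposition 2.6.2). At points of differentiability, $g(y)=H'(y)^TH(y)$. Taking limits and convex combinations gives

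$$g(x)=V^TH(x),\qquad\text{for all } V\in\partial H(x). \tag{2}$$

The function $H$ is *semismooth* at $x^*$ if it is directionally differentiable there and

$$H(x)-H(x^*)-V(x-x^*)=o(\|x-x^*\|),\qquad\text{as } x\to x^*,\ V\in\partial H(x). \tag{3}$$

It is *strongly semismooth* if the remainder is $O(\|x-x^*\|^2)$. Following Ref. 1, we call $x^*$ *BD-regular* if every matrix in $\partial H(x^*)$ is nonsingular. The more common definition, with $\partial_BH$, is treated in Remark 5.1.

## 2. Active Set and Trial Step

Fix constants $c>0$, $\eta\in(0,1)$, $\Delta_{\max}>0$, and $0<\delta<(1/2)\min_i(u_i-l_i)$. Let $x\in X$ be nonstationary, so that $g\ne0$ and $H(x)\neq0$. Let $V\in\partial H(x)$ and $0<\Delta\le\Delta_{\max}$. By (2), the model of $\theta(x+s)$ is

$$m(s)=(1/2)\|H(x)+Vs\|^2=\theta(x)+g^Ts+(1/2)\|Vs\|^2 .$$

Put $\xi=\min\{\delta,\,c\sqrt{\|H(x)\|}\}$. Let $A$ be the set of indices $i$ for which $x_i$ lies within $\xi$ of $l_i$ or $u_i$. By the choice of $\delta$, only one of the two bounds can be this close; call it $b_i$. Let $I$ be the complement of $A$.

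**Step 1. Projected Gradient Step.** Set

$$\gamma(x)=\min\Big\{1,\ \frac{\Delta_{\max}}{\|g\|},\ \frac{\eta\|H(x)\|}{\|g\|},\ \frac{\eta\,\theta(x)}{\|g\|^2}\Big\},\qquad \lambda=\frac{\gamma(x)\Delta}{\Delta_{\max}},$$

$$p=P_X(x-\lambda g)-x,\qquad \tau=-g^Tp .$$

**Step 2. Projected Trust-Region Step.** Let $v_i=b_i-x_i$ for $i\in A$. Set $w_A=\min\{1,\Delta/\|v\|\}\,v$, with $w_A=0$ if $v=0$. Complete $w_A$ to a solution $w$ of

$$\min\ m(s),\qquad \text{s.t. } s_A=w_A,\quad \|s_I\|\le\Delta, \tag{4}$$

and set $q=P_X(x+w)-x$.

**Step 3. Trial Step.** Let $d$ minimize $m$ on the segment $[p,q]$.

In the notation of Ref. 1, the vectors $p,w,q,d$ are the projected gradient, trust-region, projected trust-region, and search directions. Problem (4) is subproblem (10) of that paper, up to an additive constant in the objective.

Nonexpansiveness gives $\|p\|\le\lambda\|g\|\le\Delta$ and $\|q\|\le\|w\|\le2\Delta$. Hence,

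$$x+d\in X,\qquad \|d\|\le2\Delta,\qquad m(d)\le\min\{m(p),m(q)\}, \tag{5}$$

$$\tau\le\gamma(x)\|g\|^2\le\eta\,\theta(x). \tag{6}$$

All estimates below are uniform in the choice of $V$ and of the minimizers $w$ and $d$.

## 3. Trust-Region Algorithm

Fix also $\sigma,\rho_1,\alpha_1\in(0,1)$ and $\Delta_{\min}\in(0,\Delta_{\max})$. Write

$$\mathrm{Pred}=\theta(x)-m(d),\qquad \mathrm{Ared}=\theta(x)-\theta(x+d).$$

The trial step is *accepted* if

$$\mathrm{Pred}\ge\sigma\tau\qquad\text{and}\qquad \mathrm{Ared}\ge\rho_1\,\mathrm{Pred}. \tag{7}$$

**Algorithm 3.1.**

Step 0. Take $x^0\in X$ and set $k:=0$.

Step 1. If $x^k$ is stationary, stop. Otherwise, pick $V^k\in\partial H(x^k)$ and a first radius $\Delta\in[\Delta_{\min},\Delta_{\max}]$.

Step 2. Compute the trial step $d$ of Section 2 from $x^k$, $V^k$, and $\Delta$.

Step 3. If (7) fails, set $\Delta:=\alpha_1\Delta$ and go to Step 2. Otherwise, set $x^{k+1}:=x^k+d$ and $k:=k+1$, and go to Step 1.

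**Remark 3.1.** In Ref. 1, the first radius is obtained by keeping or enlarging the last accepted radius and clipping it to $[\Delta_{\min},\Delta_{\max}]$. This is a special case of Step 1. Since $\tau>0$ by Lemma 4.1 below, (7) is equivalent to the tests (20) and (21) of Ref. 1.

## 4. Global Convergence

This section uses only the inequality $m(d)\le m(p)$ from the segment minimization. Neither semismoothness nor regularity is assumed.

**Lemma 4.1.** Let $\bar x\in X$ be nonstationary. There are $a,\epsilon>0$ such that every $x\in X$ with $\|x-\bar x\|\le\epsilon$ is nonstationary and, for all $\Delta\in(0,\Delta_{\max}]$:

(i) $\tau\ge a\Delta$;

(ii) the trial step is accepted if $\Delta\le\epsilon$.

**Proof.** Stationarity fails in some coordinate $i$. By symmetry, suppose that $g_i(\bar x)>0$ and $\bar x_i>l_i$. By continuity, $g_i(x)$, $x_i-l_i$, and $\gamma(x)$ are all at least some $\beta>0$ for $x\in X$ near $\bar x$; in particular, such $x$ are nonstationary. Since $P_X$ acts coordinatewise and $\lambda\le1$, we have $-g_jp_j\ge0$ for all $j$ and

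$$-p_i=\min\{\lambda g_i,\ x_i-l_i\}\ge\lambda\beta .$$

Thus $\tau\ge\lambda\beta^2\ge(\beta^3/\Delta_{\max})\Delta$, which is (i).

Now let $x\to\bar x$ and $\Delta\to0$. The matrices $V$ stay bounded. By (5) and the mean-value theorem, for some $y\in[x,x+d]$,

$$\mathrm{Pred}\ge\theta(x)-m(p)=\tau-O(\Delta^2),$$

$$\mathrm{Ared}-\mathrm{Pred}=(g(x)-g(y))^Td+(1/2)\|Vd\|^2=o(\Delta),$$

because $x$ and $y$ both tend to $\bar x$. In view of (i), we obtain $\mathrm{Pred}\ge(1-o(1))\tau$ and then $\mathrm{Ared}=(1+o(1))\,\mathrm{Pred}$. As $\sigma,\rho_1<1$, this gives (ii) for small $\epsilon$. $\square$

**Theorem 4.1.** Each iteration of Algorithm 3.1 ends after finitely many reductions of the radius, and every accumulation point of $\{x^k\}$ is stationary.

**Proof.** The first claim is Lemma 4.1(ii) with $\bar x=x^k$. By (7), the sequence $\{\theta(x^k)\}$ is decreasing.

Let $\bar x\in X$ be nonstationary, take $a,\epsilon$ from Lemma 4.1, and suppose that $\|x^k-\bar x\|\le\epsilon$. The radius accepted at iteration $k$ is either the first one or $\alpha_1$ times a rejected one, so it is at least $\min\{\Delta_{\min},\alpha_1\epsilon\}$. By (7) and Lemma 4.1(i),

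$$\theta(x^k)-\theta(x^{k+1})\ge\rho_1\sigma a\min\{\Delta_{\min},\alpha_1\epsilon\}.$$

Since $\theta\ge0$, this can hold for only finitely many $k$. Hence $\bar x$ is not an accumulation point. $\square$

## 5. Superlinear Convergence

This section uses the other inequality in (5), $m(d)\le m(q)$. Given a solution $x^*$ of (1), write

$$e=x^*-x,\qquad R(s)=\|H(x)+Vs\|,\qquad r=R(e).$$

Minimizing $m$ is the same as minimizing $R$. By (3), semismoothness at $x^*$ gives $r=o(\|e\|)$, and strong semismoothness gives $r=O(\|e\|^2)$.

**Lemma 5.1.** Let $x^*$ be a BD-regular solution of (1) at which $H$ is semismooth. There is $C>0$ such that, for all nonstationary $x\in X$ near $x^*$ and all $\Delta\in[\Delta_{\min},\Delta_{\max}]$, the trial step is accepted and

$$\|x+d-x^*\|\le Cr. \tag{8}$$

**Proof.** As $x\to x^*$, the matrices $V$ stay bounded, and their limit points lie in $\partial H(x^*)$ and so are nonsingular. Hence $\|V\|,\|V^{-1}\|\le L$ near $x^*$, for some constant $L$. Since $V(s-e)=(H(x)+Vs)-(H(x)+Ve)$, every $s\in\mathbb R^n$ satisfies

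$$\|s-e\|\le L(R(s)+r),\qquad R(s)\le L\|s-e\|+r. \tag{9}$$

We check that $e$ is feasible for (4). For $i\in A$, we have $|b_i-x_i^*|\le\xi+\|e\|$, which tends to zero as $x\to x^*$ because $H(x^*)=0$. There are only finitely many bounds, so $b_i=x_i^*$ for all $i\in A$ once $x$ is near $x^*$; that is, $v=e_A$. If also $\|e\|\le\Delta_{\min}$, then $w_A=e_A$ and $\|e_I\|\le\Delta$, as required.

It follows that $R(w)\le r$. We now apply (9) three times, using $P_X(x^*)=x^*$ in the first line and (5) in the second:

$$\begin{aligned}
\|q-e\|&\le\|w-e\|\le2Lr,\\
R(d)&\le R(q)\le(2L^2+1)\,r,\\
\|d-e\|&\le2L(L^2+1)\,r .
\end{aligned} \tag{10}$$

The last line is (8).

It remains to verify (7). With $s=0$, (9) gives $\|e\|\le L(\|H(x)\|+r)$. Since $r=o(\|e\|)$, we get $r=o(\|H(x)\|)$. Now $R(d)=O(r)$ by (10), and $\|H(x+d)\|=O(r)$ by (8) and Lipschitz continuity. Therefore,

$$\mathrm{Pred}=(1-o(1))\,\theta(x),\qquad \mathrm{Ared}=(1-o(1))\,\theta(x).$$

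By (6), $\sigma\tau\le\sigma\eta\,\theta(x)$. As $\sigma\eta<1$ and $\rho_1<1$, both tests in (7) hold near $x^*$. $\square$

**Theorem 5.1.** Suppose that an infinite sequence $\{x^k\}$ generated by Algorithm 3.1 has an accumulation point $x^*$ that is a BD-regular solution of (1), and that $H$ is semismooth at $x^*$. Then $x^k\to x^*$ Q-superlinearly. If $H$ is strongly semismooth at $x^*$, the convergence is Q-quadratic.

**Proof.** Choose a ball about $x^*$ in which Lemma 5.1 applies and $Cr\le\|e\|/2$. If $x^k$ lies in this ball, the first trial step is accepted and

$$\|x^{k+1}-x^*\|\le C\|H(x^k)-V^k(x^k-x^*)\|\le(1/2)\|x^k-x^*\|. \tag{11}$$

Some iterate lies in the ball, so all later ones do, and $x^k\to x^*$. The middle term of (11) is $o(\|x^k-x^*\|)$ by semismoothness, and is $O(\|x^k-x^*\|^2)$ under strong semismoothness. $\square$

**Remark 5.1.** Suppose that $V^k$ is always chosen in $\partial_BH(x^k)$. Then it suffices that the matrices in $\partial_BH(x^*)$ be nonsingular. The proof is unchanged, since $\partial_BH$ also has a closed graph.

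**Remark 5.2.** The asymptotic Newton property of Ref. 1 also follows. By (9) and (10), the vectors $d$, $w$, and $-V^{-1}H(x)$ all lie within $O(r)=o(\|e\|)$ of $e$. In particular, $\|d-w\|/\|w\|\to0$.

## 6. Examples on the Hypotheses

These examples are not needed for the proofs. In each of them, $x^*=0$, the starting point is close to $x^*$, and we take $\rho_1\le3/4$.

**Example 6.1.** *The sign of $v$.* Let $H(x)=x$ and $X=[0,1]$. For small $x>0$, we have $A=\{1\}$. If $v=x-l$ is used, then $q\ge0$, while $p=-\lambda x$ with $\lambda\le\eta/2$. Thus $d=p$ and

$$(1-\eta/2)\,x^k\le x^{k+1}<x^k .$$

The proof of Theorem 4.1 does not depend on this sign, so $x^k\to0$. The convergence is not superlinear.

**Example 6.2.** *Semismoothness.* Let $X=[-1,1]$, $H(0)=0$, and

$$H(x)=x(1+\mu\sin\log|x|),\qquad \mu=1/(\exp(2\pi)-1).$$

Then $H$ is Lipschitzian, $\theta$ is continuously differentiable, and $\partial H(0)=[1-\sqrt2\mu,\,1+\sqrt2\mu]$ does not contain zero. At $x=\exp(-2\pi j)$, with $j$ a large integer, we have $A=\emptyset$, $H(x)=x$, and $V=1+\mu$. Hence $d=q=-x/(1+\mu)$ and $x+d=\exp(-2\pi)\,x$. This step is accepted, because $\mathrm{Pred}=\theta(x)$ and $\mathrm{Ared}=(1-\exp(-4\pi))\,\theta(x)$. The convergence is only linear.

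**Example 6.3.** *Regularity.* Nonsingularity on $\partial_BH(x^*)$ is not enough when $V^k$ ranges over all of $\partial H(x^k)$. Let $X=[-1,1]^2$ and $H(x)=(|x_1|,|x_2|)$. Then $\theta(x)=\|x\|^2/2$, the function $H$ is strongly semismooth, and $\partial_BH(0)=\{\mathrm{diag}(\pm1,\pm1)\}$. At $x=(t,0)$, with $t>0$ small, choose $V=\mathrm{diag}(1,0)$ and the solution $w=(-t,t/2)$ of (4). Then $d=w$, $\mathrm{Pred}=\theta(x)$, and $\mathrm{Ared}=(3/4)\,\theta(x)$, so the next iterate is $(0,t/2)$. Repeating this with the coordinates exchanged gives linear convergence with ratio $1/2$.
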